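\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\C{\mathbb{C}} \def\R{\mathbb{R}} \def\Z{\mathbb{Z}} \def\T{\mathbb{T}}
\def\cP{\mathcal{P}} \def\cQ{\mathcal{Q}} \def\cL{\mathcal{L}} \def\cT{\mathcal{T}}
\def\cU{\mathcal{U}} \def\cV{\mathcal{V}} \def\cW{\mathcal{W}} \def\cI{\mathcal{I}}
\def\cH{\mathcal{H}} \def\cA{\mathcal{A}}
\def\fO{\mathfrak{O}} \def\fM{\mathfrak{M}} \def\fN{\mathfrak{N}}

\title{Blind Super-resolution of Point Sources\\ through an Unknown Differential System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-dimensional blind super-resolution when the subspace of point spread functions is unknown and may vary with the location of the source. The blur is the inverse of an unknown linear differential operator on the circle. Its order is at most $p$, its coefficients are polynomials of degree at most $d$ in $e^{-2\pi\imath t}$, and its leading coefficient does not vanish. Each of $r$ sources excites it through $s\ge2$ unknown coefficients. We show that $(r+d)(2s+3p)$ noiseless Fourier samples suffice to compute all locations, together with a differential equation that determines each point spread function. The algorithm solves two linear systems and finds the roots of one polynomial. It needs no separation, incoherence, genericity or randomness. For constant coefficients, exactly $2r(s+p)$ samples are necessary and sufficient to identify every configuration. For variable coefficients and $s\le p$, the algorithm is within a factor $7$ of the optimal sample size.
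\end{abstract}

\section{Introduction}

In blind super-resolution one observes
\begin{equation}\label{eq:samples}
\bm y[j]=\sum_{k=1}^r e^{-2\pi\imath\tau_kj}\,\bm g_k[j],\qquad j=0,\dots,n-1,
\end{equation}
and seeks both the locations $\tau_k\in\T=\R/\Z$ and the spectra $\bm g_k$ of the point spread functions (PSFs). Amplitudes are absorbed in the $\bm g_k$. Some restriction on the PSFs is indispensable, and the usual one is $\bm g_k=\bm B\bm h_k$ with $\bm B\in\C^{n\times s}$. The guarantees in \cite{chi,ytw,vhl,pgd,fiht} require that $\bm B$ be known and that its rows be independent random vectors. The first requirement amounts to calibrating the instrument. The second is at odds with the smoothness of the spectrum of a localized PSF.

We dispense with both when the blur is produced by a linear differential system. Put $z=e^{-2\pi\imath t}$ and $\partial=(2\pi\imath)^{-1}\frac{d}{dt}$. The image $u_k$ of the $k$-th source is the distribution on $\T$ that solves
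\begin{equation}\label{eq:model}
\cP u_k=\mu_k:=\sum_{l=0}^{s-1}\bm h_k[l]\,\partial^l\delta_{\tau_k},
\qquad \cP=\sum_{i=0}^{p}a_i(z)\,\partial^i ,
\end{equation}
where the $a_i$ are polynomials of degree at most $d$. The data are the Fourier coefficients $\bm y[j]=\widehat u(j)$ of $u=\sum_ku_k$. \emph{The operator $\cP$ is unknown}; only the upper bounds $r,s,p,d$ are given. This is \eqref{eq:samples} with $\bm g_k=\bm B(\tau_k)\bm h_k$ for an unknown matrix function $\bm B(\tau)$.

If $d=0$, then $\cP=q(\partial)$ for a polynomial $q$, and we obtain the usual subspace model with the unknown matrix $\bm B[j,l]=j^l/q(j)$. For $p=s$ this covers PSFs that are arbitrary combinations of $s$ damped oscillations with unknown frequencies and decay rates. If $d>0$, the subspace moves with the source. An example is steady diffusion, $-(au')'+cu=\sum_kh_k\delta_{\tau_k}$, with unknown band-limited diffusivity $a>0$ and absorption $c>0$.

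Our method grows out of the initialization used by Zhu, Chen and Gao \cite{fiht}. For a matrix $\bm X$ with columns $\bm x_0,\dots,\bm x_{n-1}$, the vectorized Hankel lift with $D+1$ block rows is
\begin{equation}\label{eq:lift}
\cH(\bm X)=\begin{bmatrix}
\bm x_0&\bm x_1&\cdots&\bm x_{n-D-1}\\
\vdots&\vdots&&\vdots\\
\bm x_D&\bm x_{D+1}&\cdots&\bm x_{n-1}
\end{bmatrix}.
\end{equation}
They start from $\cH\cA^*(\bm y)$, where $\cA^*(\bm y)=\bm B^{\mathsf H}\operatorname{diag}(\bm y)$. We form the same matrix with monomials in place of the unavailable columns of $\bm B$. We prove that it has a nonzero left null vector, and that once $n\ge(r+d)(2s+3p)$ \emph{every} such vector yields a polynomial vanishing at all the sources. A second linear system then gives the exact locations and PSFs. This holds for $s\ge2$, for all sources, and for every invertible $\cP$ with nonvanishing leading coefficient. In the basic case $d=0$, $p=s$, the algorithm uses $5rs$ samples, and we show that the exact threshold for identifying every configuration is $4rs$.

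\medskip\noindent\textbf{Related works:}
For a known random $\bm B$, the convex programs of Yang, Tang and Wakin \cite{ytw} and of Chen et al.\ \cite{vhl} succeed with $sr\operatorname{polylog}(n)$ samples, under separation or incoherence conditions. Chi \cite{chi} treats a shared PSF. The faster nonconvex methods of \cite{pgd,fiht} ask for $s^2r^2\operatorname{polylog}(n)$ samples. Debarnot and Weiss \cite{dw} allow a space-varying blur from a known subspace of operators. Model \eqref{eq:model} neither contains these models nor is contained in them. For known $\cP$ and $d=0$, it is solved from $2rs$ samples by the annihilating filter method \cite{vmb}.

The closest earlier work is that of Berent, Dragotti and Blu \cite{bdb} on piecewise sinusoids, and of Batenkov \cite{bat} on piecewise solutions of an unknown differential equation, observed through power moments. In our notation both solve a linear system for the operator $\prod_k(z-e^{-2\pi\imath\tau_k})^s\,\cP$. It has $(p+1)(rs+d+1)$ coefficients, so for $p=s$ the system needs at least of order $rs^2$ equations, whereas the model has $O(s(r+d))$ parameters. Batenkov and Binyamini \cite{bb} raise the question of how many moments suffice when the operator is unknown, and they bound the number of vanishing moments of a piecewise solution. For invertible operators with nonvanishing leading coefficient, we answer the periodic version of this question with an algorithm whose sample size is $5s(r+d)$ when $p=s$.

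Several ingredients are borrowed. Reading singularities off the leading coefficient of a fitted equation is the method of differential approximants \cite{gj}. Raising the order of an operator to lower its degree is familiar in computer algebra \cite{cjks}, and a similar count underlies linear-algebraic list decoding \cite{gw}. The degree bound in Lemma~\ref{lem:multiple} is of the type in \cite{bcls}. Lemma~\ref{lem:gap}, our main tool, is a zero estimate in the spirit of Shidlovsky's lemma; see \cite{beb}. What we need is that its bound is bilinear in orders and degrees and does not depend on the coefficients of $\cP$.

\medskip\noindent\textbf{Organization:}
Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} contains the assumptions and theorems, and Section~\ref{sec:ex} two examples. The proofs occupy Section~\ref{sec:proof}, and Section~\ref{sec:end} lists what remains open.

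\medskip\noindent\textbf{Notations and preliminaries:}
Distributions on $\T$ are identified with $1$-periodic distributions on $\R$, and $\widehat v(j)=\langle v,e^{-2\pi\imath jt}\rangle$. Let $\fO(\ell,D)$ be the space of operators $\sum_{i\le\ell}c_i(z)\partial^i$ whose coefficients are polynomials of degree at most $D$. The leading coefficient of a nonzero operator is the last nonzero $c_i$. Composition maps $\fO(\ell,D)\times\fO(\ell',D')$ into $\fO(\ell+\ell',D+D')$ and multiplies leading coefficients. We have
\begin{equation}\label{eq:fourier}
\widehat{z^a\partial^iv}\,(j)=(j+a)^i\,\widehat v(j+a).
\end{equation}
We say that $v$ has a \emph{gap of length $N$} if $N$ consecutive Fourier coefficients of $v$ vanish. By \eqref{eq:fourier}, an operator in $\fO(\ell,D)$ shortens a gap by at most $D$. For a finite set $Z\subset\T$, let $\fM(Z,m)$ be the span of the $\partial^l\delta_\tau$ with $\tau\in Z$ and $l<m$. An operator of order at most $\ell$ maps $\fM(Z,m)$ into $\fM(Z,m+\ell)$.

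Let $\cT\phi(t)=\phi(t+1)$; this translation commutes with all our operators. We call $v$ \emph{non-resonant} if there is a finite nonempty $F\subset\T$ with the following property. On each interval of $\R\setminus(F+\Z)$, $v$ agrees with a function $\phi$ that is analytic on all of $\R$ and satisfies $f(\cT)\phi=0$ for some polynomial $f$ with $f(1)\ne0$. These functions $\phi$ are the \emph{pieces} of $v$. Three facts will be used.

\begin{itemize}
\item[(F1)] If the leading coefficient of $\cL$ is nonzero at $t=\tau$, then a distribution $v$ is smooth near $\tau$ if and only if $\cL v$ is \cite[Corollary 3.1.6]{hor}.
\item[(F2)] An element of $\fM(Z,m)$ with a gap of length $m|Z|$ is zero. Indeed, it is annihilated by $\prod_{\tau\in Z}(z-e^{-2\pi\imath\tau})^m$, which gives a two-sided recurrence of order $m|Z|$ for its Fourier coefficients.
\item[(F3)] The non-resonant distributions form a vector space that contains every $\fM(Z,m)$ and is preserved by every $\fO(\ell,D)$. Its only smooth element is $0$. Indeed, adjacent pieces of a smooth element share a Taylor series. Hence there is a single piece $\phi$, it is periodic, and $f(1)\phi=0$.
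\end{itemize}

\section{Operator Annihilation via Vectorized Hankel Lift}\label{sec:alg}

Let $s\ge2$ and set
\begin{equation}\label{eq:sizes}
\ell=p+s-2,\qquad D=2r+d .
\end{equation}
Let $\bm X\in\C^{(\ell+1)\times n}$ have entries $\bm X[i,j]=j^i\bm y[j]$. The entry of $\cH(\bm X)$ in row $i$ of block $a$ and in column $j$ is $(j+a)^i\bm y[j+a]$. By \eqref{eq:fourier}, a left null vector $(\lambda_{a,i})$ is the same as an operator $\cL=\sum\lambda_{a,i}z^a\partial^i$ in $\fO(\ell,D)$ with $\widehat{\cL u}(j)=0$ for $0\le j<n-D$. Algorithm~\ref{alg} uses one such operator to obtain at most $D$ candidate locations. With the candidates fixed, \eqref{eq:model} is linear in all remaining unknowns.

\begin{algorithm}[htbp]
\caption{OA-VHL}\label{alg}
\textbf{Input:} $\bm y\in\C^n$ and the bounds $r,s,p,d$.\\
\textbf{Output:} an operator $\cQ$ and a finitely supported distribution $\nu$.
\begin{algorithmic}[1]
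\State Compute any nonzero left null vector of $\cH(\bm X)$. Let $\chi(z)$ be the leading coefficient of the corresponding operator $\cL$.
\State Set $Z=\{\tau\in\T:\chi(e^{-2\pi\imath\tau})=0\}$.
\State Compute the space $\fN$ of pairs $(\cQ,\nu)\in\fO(p,d)\times\fM(Z,s)$ with $\widehat{\cQ u}(j)=\widehat\nu(j)$ for $0\le j<n-d$.
\State Among the pairs in $\fN$ for which $\cQ\ne0$ has a leading coefficient without zeros on $Z$, return one with $\cQ$ of least order.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:fourier}, the equations in step 3 involve only observed samples. Steps 1 and 3 are Gaussian eliminations of size $O(n)$ under the sample bound \eqref{eq:n} below.

For step 4, take an echelon basis of $\fN$, so that for each $e$ the pairs of order at most $e$ are spanned by basis elements. The order $e$ is feasible exactly when, at each point of $Z$, some basis element of order $e$ has a nonzero leading coefficient. In that case add up the basis elements of order $e$ one at a time, each with a multiplier in $\{1,\dots,|Z|+1\}$ that causes no cancellation on $Z$. Each point rules out at most one multiplier. The total cost is $O(n^3)$ arithmetic operations and one root computation in degree at most $2r+d$.

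\section{Main Result}\label{sec:main}

The unknown operator is subject to two conditions.

\begin{assumption}\label{as:1}
The leading coefficient of $\cP$ has no zero on $|z|=1$.
\end{assumption}

\begin{remark}
The medium then creates no singularities of its own. By (F1), $u$ fails to be smooth exactly at the sources. The solutions of $\cP\phi=0$ on $\R$ are analytic and form a space $\ker\cP$ whose dimension is the order of $\cP$.
\end{remark}

\begin{assumption}\label{as:2}
The equation $\cP\phi=0$ has no nonzero $1$-periodic solution.
\end{assumption}

\begin{remark}
Equivalently, $\cT-\cI$ is invertible on $\ker\cP$. This is the standard condition for a periodic Green's function to exist, so that \eqref{eq:model} defines $u_k$. For $\cP=q(\partial)$ it says that $q$ has no integer zero. Each $u_k$ is non-resonant: take for $f$ the characteristic polynomial of $\cT$ on $\ker\cP$.
\end{remark}

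A \emph{scene of type $(r,s,p,d)$} consists of an operator $\cP\in\fO(p,d)$ satisfying both assumptions and of between $1$ and $r$ sources, with distinct locations $\tau_k$ and nonzero $\bm h_k\in\C^s$. We write $\mu=\sum_k\mu_k$, so that $\cP u=\mu$.

\begin{theorem}[Exact recovery]\label{thm:main}
Let $s\ge2$ and
\begin{equation}\label{eq:n}
n\ge(r+d)(2s+3p).
\end{equation}
For every scene of type $(r,s,p,d)$, Algorithm~\ref{alg} on noiseless data returns a pair $(\cQ,\nu)$ with the following properties.
\begin{itemize}
\item[(i)] The support of $\nu$ is exactly $\{\tau_k\}$.
\item[(ii)] Let $\nu_k$ be the part of $\nu$ at $\tau_k$. Then $u_k$ is the only non-resonant solution of $\cQ v=\nu_k$ that is smooth away from $\tau_k$. If $d=0$, then $\cQ=q_0(\partial)$, where $q_0$ has no integer zero, and $\widehat u_k(j)=\widehat\nu_k(j)/q_0(j)$ for all $j\in\Z$.
\item[(iii)] If the pieces of $u$ span $\ker\cP$, then $\cQ=c(z)\cP$ for a rational function $c$.
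\end{itemize}
\end{theorem}

\begin{remark}
If $\cQ$ satisfies the two assumptions, (ii) simply says $u_k=\cQ^{-1}\nu_k$. The side conditions discard homogeneous solutions that $\cQ$ may have although $\cP$ does not. Part (iii) says that a single image that excites all modes of the system also identifies the system. A factor $c(z)$ is unavoidable, because it can be absorbed in the $\bm h_k$.
\end{remark}

Let $n^\star$ be the least $n$ such that any two scenes of type $(r,s,p,d)$ with the same $n$ samples have the same locations. No method can locate the sources of every scene from fewer samples.

\begin{theorem}[Optimal sample size]\label{thm:threshold}
For all $r,s\ge1$ and $p,d\ge0$,
\[
\max\{2r(s+p),\ p(d+1)+1\}\ \le\ n^\star\ \le\ 2r(s+p)+2d(p+1).
\]
At the upper bound the samples determine $u$. In particular, $n^\star=2r(s+p)$ when $d=0$.
\end{theorem}

\begin{remark}
For $d=0$ the right side of \eqref{eq:n} is at most $\frac32n^\star$, and it equals $\frac54n^\star$ when $p=s$. For any $d$ and $s\le p$ it is at most $3r(s+p)+5pd\le\frac{13}{2}n^\star$.
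\end{remark}

For data with error at most $\varepsilon$ we run the algorithm \emph{with tolerance $\varepsilon$}. Every test for zero is replaced by the test $|\cdot|\le\sqrt\varepsilon$, and eliminations pivot on the first entry declared nonzero. In step 2, roots of $\chi$ within distance $\varepsilon^{1/(2D)}$ of each other are grouped, and each group is replaced by its mean $\zeta$. Means with $\bigl||\zeta|-1\bigr|\le\sqrt\varepsilon$ are kept and normalized.

\begin{theorem}[Small noise]\label{thm:noise}
In the setting of Theorem~\ref{thm:main} there are $\varepsilon_0,C>0$, depending on the scene and on $n$, such that the following holds. If $\|\widetilde{\bm y}-\bm y\|_2\le\varepsilon\le\varepsilon_0$, the algorithm applied to $\widetilde{\bm y}$ with tolerance $\varepsilon$ finds the correct number of sources. Its locations and coefficients are within $C\varepsilon$ of those of a noiseless output.
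\end{theorem}

\section{Numerical Examples}\label{sec:ex}

The two examples are in exact arithmetic; we report no floating-point experiments.

The first shows why step 3 is needed. Take $(r,s,p,d)=(1,3,1,0)$, $n=9$ and $\bm y[j]=(j^2+1)/(2j+1)$, so the source is at $0$. One null vector in step 1 is the identity
\[
(1-j)(2j+1)\,\bm y[j]-8(2j+3)\,\bm y[j+1]+(j+3)(2j+5)\,\bm y[j+2]=0 .
\]
The coefficients of $j^2$ give $\chi(z)=2(z^2-1)$, so $Z=\{0,\frac12\}$ contains a false candidate. Step 3 solves $(\alpha j+\beta)\bm y[j]=P_0(j)+(-1)^jP_1(j)$ with $\deg P_0,\deg P_1\le2$. Up to scale, the only solution is $\alpha=2$, $\beta=1$, $P_0=j^2+1$, $P_1=0$, and the false candidate disappears.

The second illustrates Theorem~\ref{thm:threshold} for type $(1,1,1,0)$, where $n^\star=4$. With $m=j-1$, the sequences $1/(1-\imath m)$ and $\imath^m/(1+\imath m)$ agree for $j=0,1,2$. Their sources are at $0$ and $\frac34$.

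\section{Proof of Main Result}\label{sec:proof}

Fix a scene of type $(r,s,p,d)$. The argument rests on three lemmas, proved at the end of the section. The first shows that step 1 can be carried out.

\begin{lemma}\label{lem:exist}
If $s\ge2$, there is a nonzero $\cL\in\fO(p+s-2,2r+d)$ with $\cL u=0$.
\end{lemma}

In the next two lemmas $\ell$ and $D$ are not tied to \eqref{eq:sizes}. For a domain $\Omega$ in the complex $t$-plane, $\ker_\Omega$ denotes the space of holomorphic solutions on $\Omega$.

\begin{lemma}\label{lem:multiple}
Let $\cL\in\fO(\ell,D)$ and $E=pD+(\ell+1)d$. There are a nonzero $\cW\in\fO(p,E)$ and an operator $\cU$ of order at most $\ell$, with coefficients polynomial in $z$, such that $\cW\cL=\cU\cP$ and
\begin{equation}\label{eq:onto}
\ker_\Omega\cW=\cL(\ker_\Omega\cP)
\end{equation}
for every simply connected domain $\Omega$ on which the leading coefficients of $\cW$ and $\cP$ do not vanish.
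\end{lemma}

\begin{lemma}[Gap lemma]\label{lem:gap}
Let $\ell\ge p$ and $\cL\in\fO(\ell,D)$. Let $Z\subset\T$ be a finite set containing all $\tau_k$, and let $\nu\in\fM(Z,s)$. If $\cL u-\nu$ has a gap of length
\[
N\ge|Z|(s+\ell)+pD+(\ell+1)d,
\]
then $\cL u=\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The candidates contain the sources.} Let $\ell,D$ be as in \eqref{eq:sizes}; note that $\ell\ge p$. By Lemma~\ref{lem:exist}, a nonzero left null vector exists. Let $\cL$ be the operator of any such vector. Then $\cL u$ has a gap of length $n-D$, and
\[
D+r(s+\ell)+pD+(\ell+1)d=r(2s+3p)+d(s+2p)\le n .
\]
Lemma~\ref{lem:gap}, applied with the set $\{\tau_k\}$ and with $\nu=0$, gives $\cL u=0$. Since $u$ is not smooth at $\tau_k$, (F1) forces $\chi(e^{-2\pi\imath\tau_k})=0$. Thus the set $Z$ of step 2 contains all $\tau_k$, and $|Z|\le2r+d$.

\emph{Every pair in $\fN$ is an exact equation.} Let $(\cQ,\nu)\in\fN$. Then $\cQ u-\nu$ has a gap of length $n-d$. Because $s\ge2$,
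\[
d+(2r+d)(s+p)+pd+(p+1)d=2r(s+p)+d(s+3p+2)\le n .
\]
Lemma~\ref{lem:gap}, with $(p,d)$ in place of $(\ell,D)$, gives $\cQ u=\nu$. The true pair $(\cP,\mu)$ lies in $\fN$ and is eligible in step 4. So step 4 returns a pair $(\cQ,\nu)$, and the order of $\cQ$ is at most that of $\cP$.

\emph{Part (i).} Let $\tau\in Z$. The leading coefficient of $\cQ$ is nonzero at $\tau$. By (F1), $\nu=\cQ u$ is singular at $\tau$ exactly when $u$ is, that is, when $\tau$ is a source.

\emph{Part (ii).} The distribution $v_k=\cQ u_k-\nu_k$ is non-resonant and smooth away from $\tau_k$. Since $\sum_kv_k=0$, it is also smooth near $\tau_k$. Hence $v_k=0$ by (F3). If $v$ is another solution with the stated properties, then $v-u_k$ is smooth away from $\tau_k$ by hypothesis and smooth near $\tau_k$ by (F1). So $v=u_k$ by (F3).

Now let $d=0$, $\cP=q(\partial)$ and $\cQ=q_0(\partial)$. Then $\widehat u_k(j)=e^{-2\pi\imath\tau_kj}P_k(j)/q(j)$ with $\deg P_k<s$. The identities $q_0(j)\widehat u_k(j)=\widehat\nu_k(j)$ show that $q_0$ is a common denominator of the rational functions $P_k/q$. Their least common denominator divides $q$, and so it gives an eligible pair in $\fN$. By minimality of the order, $q_0$ is that denominator up to a constant. It therefore divides $q$ and has no integer zero.

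\emph{Part (iii).} Let $p'$ be the order of $\cP$. Choose a rational $c$ such that $\cQ-c\cP$ has no term of order $p'$ or higher. Since $\cQ u=\nu$, the operator $\cQ$ annihilates every piece of $u$. So $\cQ-c\cP$ annihilates the $p'$-dimensional space $\ker\cP$, and it must be zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\emph{Upper bound.} Let $n\ge2r(s+p)+2d(p+1)$, and let a second scene $\widetilde\cP\widetilde u=\widetilde\mu$ have the same samples. Then $\widetilde\cP u-\widetilde\mu=\widetilde\cP(u-\widetilde u)$ has a gap of length $n-d$. Apply Lemma~\ref{lem:gap} with $(\ell,D)=(p,d)$ and with $Z$ the union of the two sets of locations. It gives $\widetilde\cP(u-\widetilde u)=0$. By (F1) and Assumption~\ref{as:2}, $u=\widetilde u$. The locations are the singular points of $u$, so they agree.

\emph{The bound $n^\star\ge2r(s+p)$.} Let $e=s+p$. Choose $\lambda=e^{-2\pi\imath\kappa}$ with $\kappa\in(0,1)$ so small that all $2e-1$ coefficients of
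\[
f(x)=(x-1)^{e-1}(x-\lambda)^{e-1}
\]
are nonzero. This is possible because they are nonzero at $\lambda=1$. The sequences
\[
F(m)=A(m)-\lambda^m\widetilde A(m),\qquad \deg A,\ \deg\widetilde A<e,
\]
are the solutions of a recurrence of order $2e$. Hence, up to scale, exactly one nonzero $F$ vanishes at $m=1,\dots,2e-1$. The sequence $\lambda^m\overline{F(m)}$ has the same form and the same zeros. So $\widetilde A$ is a nonzero constant multiple of the polynomial $\overline A$ with conjugated coefficients. In particular, $A$ and $\widetilde A$ are nonzero and have the same real zeros.

We claim that they have no real zero. If $m_0$ were one, dividing both polynomials by $m-m_0$ would give a nonzero solution $F_1$ of the recurrence with characteristic polynomial $f$. It would vanish at all but at most one of $1,\dots,2e-1$. The recurrence relates these $2e-1$ values with nonzero coefficients, so all of them would vanish. Then $F_1=0$, a contradiction.

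Factor $A=\widetilde qP$ and $\widetilde A=q\widetilde P$ with $\deg q,\deg\widetilde q\le p$ and $\deg P,\deg\widetilde P<s$. With $m=(j+1)/r$, define
\[
\widehat u(j)=\frac{P(m)}{q(m)}\sum_{k=1}^re^{-2\pi\imath km},\qquad
\widehat{\widetilde u}(j)=\frac{\widetilde P(m)}{\widetilde q(m)}\sum_{k=1}^re^{-2\pi\imath(k+\kappa)m}.
\]
Since $q$ and $\widetilde q$ have no real zeros, these are the images of two scenes of type $(r,s,p,0)$. Their locations $k/r$ and $(k+\kappa)/r$ are disjoint. Both sums vanish when $m\notin\Z$. When $m\in\Z$, the difference is $rF(m)/(q(m)\widetilde q(m))$. So the samples agree for $0\le j\le2er-2$, and $n^\star\ge2er$.

\emph{The bound $n^\star>p(d+1)$.} We may assume $p\ge1$. Let $n=p(d+1)$ and $q(x)=(x-\imath)^p$. For $\bm c\in\C^n$ put
\[
\cP_{\bm c}=q(\partial)+\sum_{a=0}^d\sum_{l=0}^{p-1}c_{a,l}\,z^a\partial^l .
\]
The operator $\cP_{\bm 0}$ is an isomorphism of Sobolev spaces $H^{p-2}(\T)\to H^{-2}(\T)$. For small $\bm c$ so is $\cP_{\bm c}$, which therefore satisfies both assumptions. Let $\Phi(\bm c,\tau)\in\C^n$ be the vector of samples of $\cP_{\bm c}^{-1}\delta_\tau$. It is continuously differentiable near $(\bm 0,0)$, and its differential in $\bm c$ there is
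\[
\bm c\longmapsto\Bigl(-\frac1{q(j)}\sum_{a,l}c_{a,l}\frac{(j+a)^l}{(j+a-\imath)^p}\Bigr)_{0\le j<n}.
\]
For $\bm c\ne\bm 0$ the sum is a nonzero rational function of $j$, because different $a$ give different poles. Its numerator has degree less than $n$, so it cannot vanish at $n$ points. Hence the differential is invertible. By the implicit function theorem, for every small $\tau$ there is a small $\bm c$ with $\Phi(\bm c,\tau)=\Phi(\bm 0,0)$. Thus even one source cannot be located. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

We use the stabilization principle of Shirayanagi and Sweedler \cite{ss}. By induction over the operations, we show that for small $\varepsilon$ the noisy run takes the same branches as a noiseless run, and that every computed quantity has error $O(\varepsilon)$.

Arithmetic operations preserve this bound, because the noiseless run divides only by nonzero numbers. In a test for zero, a quantity with exact value $0$ has size $O(\varepsilon)\le\sqrt\varepsilon$. Any other quantity stays bounded away from $0$. So the test has the same outcome. In particular, the noisy $\chi$ has the correct degree, and its coefficients have error $O(\varepsilon)$.

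A root of $\chi$ of multiplicity $m$ splits into $m$ roots within distance $O(\varepsilon^{1/D})$ of it. For small $\varepsilon$ these clusters are exactly the groups formed in step 2. The mean of a cluster is $(2\pi\imath m)^{-1}\oint x\,\chi'(x)/\chi(x)\,dx$ over a fixed small circle. This is analytic in the coefficients of $\chi$, so its error is $O(\varepsilon)$. The test for unit modulus is another test for zero, and the induction continues through steps 3 and 4. Finally, there are finitely many orderings of $Z$, so the constants can be chosen to serve all of them. \qed

\subsection{Proof of Lemma~\ref{lem:exist}}

The linear map $\cU\mapsto\cU\mu$ sends $\fO(s-2,2r)$, of dimension $(s-1)(2r+1)$, into $\fM(\{\tau_k\},2s-2)$, of dimension at most $2r(s-1)$. So $\cU\mu=0$ for some $\cU\ne0$. The operator $\cL=\cU\cP$ is nonzero, lies in $\fO(p+s-2,2r+d)$ and annihilates $u$. \qed

\subsection{Proof of Lemma~\ref{lem:multiple}}

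Let $p'\le p$ be the order of $\cP$. Regard an operator as the row of its coefficients, over the field $\C(z)$. The list
\[
\cP,\ \partial\cP,\ \dots,\ \partial^{\ell}\cP,\quad \cL,\ \partial\cL,\ \dots,\ \partial^{p'}\cL
\]
consists of $\ell+p'+2$ operators of order at most $\ell+p'$, so it is linearly dependent. The first $\ell+1$ are independent because their orders are distinct. Let $\partial^e\cL$, with $0\le e\le p'$, be the first member that depends on its predecessors.

Choose $\ell+1+e$ columns on which these predecessors are independent. Cramer's rule gives a relation
\[
\sum_{i=0}^ew_i(z)\,\partial^i\cL=\sum_{i=0}^{\ell}b_i(z)\,\partial^i\cP,\qquad w_e\ne0,
\]
whose coefficients are, up to sign, the maximal minors on these columns. The minor $w_i$ has $\ell+1$ rows of degree at most $d$ and $e$ rows of degree at most $D$, so $\deg w_i\le E$. Put $\cW=\sum w_i\partial^i$ and $\cU=\sum b_i\partial^i$.

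The relation shows that $\cL$ maps $\ker_\Omega\cP$ into $\ker_\Omega\cW$, which has dimension $e$. It remains to show that the image has dimension at least $e$. For $i<e$, subtract from $\partial^i\cL$ a $\C(z)$-linear combination of $\cP,\dots,\partial^\ell\cP$ to obtain an operator $\cV_i$ of order less than $p'$. By the choice of $e$, the operators $\cV_0,\dots,\cV_{e-1}$ are independent over $\C(z)$. So there is a point $t_0\in\Omega$ at which all the rational functions involved are finite and the $e\times p'$ coefficient matrix of the $\cV_i$ has rank $e$. For $\phi\in\ker_\Omega\cP$,
\[
(\partial^i\cL\phi)(t_0)=(\cV_i\phi)(t_0),\qquad i<e .
\]
The $p'$ initial values of $\phi$ at $t_0$ are arbitrary, so these $e$ numbers take all values in $\C^e$. This proves \eqref{eq:onto}. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $v=\cL u-\nu$, and suppose that $\widehat v(j)=0$ for $j_0\le j<j_0+N$. Take $\cW$, $\cU$ and $E$ from Lemma~\ref{lem:multiple}. Both operators have order at most $\ell$, so
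\[
\cW v=\cU\cP u-\cW\nu=\cU\mu-\cW\nu\ \in\ \fM(Z,s+\ell).
\]
This distribution has a gap of length $N-E\ge|Z|(s+\ell)$. By (F2), $\cW v=0$.

We cannot yet conclude that $v$ is smooth, because the leading coefficient of $\cW$ may vanish on $\T$. We use the gap a second time to move off the real axis. Split
\[
v=v_++v_-,\qquad
v_+=\sum_{j\ge j_0+N}\widehat v(j)e^{2\pi\imath jt},\qquad
v_-=\sum_{j<j_0}\widehat v(j)e^{2\pi\imath jt}.
\]
By \eqref{eq:fourier}, the spectrum of $\cW v_+$ lies in $j\ge j_0+N-E\ge j_0$, and that of $\cW v_-$ lies in $j<j_0$. Hence $\cW v_+=\cW v_-=0$. The coefficients $\widehat v(j)$ grow at most polynomially. So the series for $v_+$ defines a $1$-periodic holomorphic function on $\operatorname{Im}t>0$, and termwise differentiation shows that $\cW$ annihilates it there.

Choose $\eta>0$ such that the leading coefficient of $\cP$ has no zero in $|\operatorname{Im}t|<\eta$, and that of $\cW$ has none in $0<|\operatorname{Im}t|<\eta$. This is possible by Assumption~\ref{as:1} and because both are nonzero polynomials in $z$. Let $\Omega=\{0<\operatorname{Im}t<\eta\}$.

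Every element of $\ker_\Omega\cP$ extends to the strip $|\operatorname{Im}t|<\eta$. By Assumption~\ref{as:2}, $\cT-\cI$ is therefore injective, hence surjective, on $\ker_\Omega\cP$. Since $\cL$ commutes with $\cT$, \eqref{eq:onto} shows that $\cT-\cI$ is surjective on the finite-dimensional space $\ker_\Omega\cW$. It is then injective there too. But $v_+$ lies in this space and is periodic, so $v_+=0$. The same argument on $-\eta<\operatorname{Im}t<0$ gives $v_-=0$. \qed

\section{Conclusion}\label{sec:end}

When the blur comes from a differential operator satisfying Assumptions~\ref{as:1} and~\ref{as:2}, the PSF subspace need not be known, random, or the same for all sources. A vectorized Hankel lift of the data leads to exact recovery of every scene. The sample size is optimal up to a constant when $d=0$ or $s\le p$.

Two questions remain open. For $d=0$ and $p=s$ we do not have an efficient algorithm at the exact threshold $4rs$. Also, the constants in Theorem~\ref{thm:noise} depend on the scene and may be very large, and we prove no uniform noise bound.

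\begin{thebibliography}{99}\small
\bibitem{bat} D.~Batenkov, Moment inversion problem for piecewise D-finite functions, \emph{Inverse Problems} 25 (2009), 105001.
\bibitem{bb} D.~Batenkov and G.~Binyamini, Moment vanishing of piecewise solutions of linear ODEs, arXiv:1302.0991, 2013.
\bibitem{bdb} J.~Berent, P.~L. Dragotti and T.~Blu, Sampling piecewise sinusoidal signals with finite rate of innovation methods, \emph{IEEE Trans. Signal Process.} 58 (2010).
\bibitem{beb} D.~Bertrand and F.~Beukers, \'Equations diff\'erentielles lin\'eaires et majorations de multiplicit\'es, \emph{Ann. Sci. \'Ecole Norm. Sup.} 18 (1985).
\bibitem{bcls} A.~Bostan, F.~Chyzak, Z.~Li and B.~Salvy, Fast computation of common left multiples of linear ordinary differential operators, \emph{Proc. ISSAC}, 2012.
\bibitem{vhl} J.~Chen, W.~Gao, S.~Mao and K.~Wei, Vectorized Hankel lift: a convex approach for blind super-resolution of point sources, arXiv:2008.05092, 2020.
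\bibitem{cjks} S.~Chen, M.~Jaroschek, M.~Kauers and M.~F. Singer, Desingularization explains order-degree curves for Ore operators, \emph{Proc. ISSAC}, 2013.
\bibitem{chi} Y.~Chi, Guaranteed blind sparse spikes deconvolution via lifting and convex optimization, \emph{IEEE J. Sel. Topics Signal Process.} 10 (2016).
\bibitem{dw} V.~Debarnot and P.~Weiss, Blind inverse problems with isolated spikes, arXiv:2111.02093, 2021.
\bibitem{gw} V.~Guruswami and C.~Wang, Linear-algebraic list decoding for variants of Reed--Solomon codes, \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{gj} A.~J. Guttmann and G.~S. Joyce, On a new method of series analysis in lattice statistics, \emph{J. Phys. A} 5 (1972).
\bibitem{hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{pgd} S.~Mao and J.~Chen, Blind super-resolution of point sources via projected gradient descent, arXiv:2112.01077, 2021.
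\bibitem{ss} K.~Shirayanagi and M.~Sweedler, Remarks on automatic algorithm stabilization, \emph{J. Symbolic Comput.} 26 (1998).
\bibitem{vmb} M.~Vetterli, P.~Marziliano and T.~Blu, Sampling signals with finite rate of innovation, \emph{IEEE Trans. Signal Process.} 50 (2002).
\bibitem{ytw} D.~Yang, G.~Tang and M.~B. Wakin, Super-resolution of complex exponentials from modulations with unknown waveforms, arXiv:1601.03712, 2016.
\bibitem{fiht} Z.~Zhu, J.~Chen and W.~Gao, Blind super-resolution of point sources via fast iterative hard thresholding, arXiv:2109.11414, 2021.
\end{thebibliography}

\end{document}
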